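# A Recentering Approach to Differential Effect Bounds on Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Zhang, Wang and Small showed that, under monotone unmeasured confounding, the average and conditional average treatment effects lie between a differential effect and an inverse probability weighted contrast. We give a short, self-contained proof of their theorem. Both endpoints are weighted contrasts whose weights have mean one, so their biases do not depend on the origin of the outcome scale. When the origin is placed where the mean weight crosses one, each bias becomes the expectation of a function of constant sign. One identity thus gives both bounds, with iterated expectation as the only tool. The same proof allows two of the three monotonicity assumptions to be weakened to single crossing.

## 1 Introduction

### 1.1 Background: Bounding an Effect with a Second Treatment

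When a confounder $U$ is not recorded, adjustment for the observed covariates generally fails to recover the effect of a treatment $Z_1$. A second treatment $Z_2$ that responds to the same confounder can help. Rosenbaum (2006) proposed comparing subjects who received only $Z_1$ with subjects who received only $Z_2$. This contrast is called the differential effect.

Chen et al. (2023, Theorem 1) found conditions under which the differential effect and the inverse probability weighted (IPW) contrast err in opposite directions. The two then bracket the conditional average treatment effect (CATE), and their averages bracket the average treatment effect (ATE). Our aim is to prove this theorem as directly as possible.

### 1.2 Motivating Example: Smoking and a Binary Confounder

In the application of Rosenbaum (2013) and Chen et al. (2023), $Z_1$ is smoking, $Z_2$ is past use of hard drugs, and $U$ is a tendency to take risks. Consider an artificial version in which $U$ is a fair coin and the treatments have the following conditional probabilities.

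| $(Z_1,Z_2)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $U=0$ | 0.5 | 0.3 | 0.1 | 0.1 |
| $U=1$ | 0.1 | 0.1 | 0.3 | 0.5 |

Let the outcome equal $U$, so that smoking has no effect. At each level of $Z_2$, risk takers are overrepresented among smokers, and the IPW contrast is $1/12$. In the differential comparison they are overrepresented among nonsmokers, and the contrast is $1/4-3/4=-1/2$. The general proof needs only this kind of information: which end of the range of $U$ each group overrepresents.

### 1.3 Our Contribution: Both Bounds from One Identity

The proof of Chen et al. consists of three lemmas and a proposition. It expresses the IPW contrast as an adjusted regression and expands conditional densities of $U$ by Bayes' rule. It then applies the covariance inequality of Esary et al. (1967) and follows the signs through the two arms and the possible directions of monotonicity. A second density calculation treats the differential effect.

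We leave the IPW contrast as it is and write the differential effect in the same weighted form. Both biases then equal

$$
\mathbb E[(w_1-1)(g_1-c_1)]-\mathbb E[(w_0-1)(g_0-c_0)],
$$

where $w_a$ and $g_a$ are the mean weight and the mean outcome in arm $a$ at a given value of $U$, and the centers $c_a$ are free. We choose $c_a$ so that the two factors of each product change sign together, and the theorem follows.

This removes the density calculations, the conversion between IPW and regression, the imported covariance inequality, and the separate arguments for the two bounds. The one step we share with the original proof is the observation that $g_a$ does not depend on $Z_2$ (their Lemma 2), which we rederive in a sentence. Our argument also covers models in which $w_a$ is not monotone, where that covariance inequality does not apply.

### 1.4 Related Work and Outline

The theorem and its assumptions are due to Chen et al. (2023), whose proof is the only earlier one we know. It adapts the argument of VanderWeele (2008) for the sign of confounding bias, which Zhang and Lee (2024, Lemma 4) also use for adjustment by a proxy. Jiang et al. (2014) relate monotone confounding to the monotone treatment selection of Manski and Pepper (2000). These results concern the conventional comparison, and so correspond to the IPW side of the bracket.

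Neither of our devices is new. Expressing the bias of a weighted mean through the association between weights and outcomes is standard in survey sampling (Bethlehem, 1988) and sensitivity analysis (Chernozhukov et al., 2022; Huang, 2022). Tian et al. (2026) use related formulas to order weighted treatment effects under ignorability. Subtracting a constant at a sign change is classical in the theory of monotone likelihood ratios (Karlin and Rubin, 1956; Lehmann and Romano, 2022, Lemma 3.4.2), and is one way to prove Chebyshev's covariance inequality. What we add is the common representation of the two bounds that lets this device prove the whole theorem at once.

Section 2 fixes notation. Section 3 states the theorem and its single-crossing version, and Section 4 applies the latter to a logistic model. Section 5 concludes. The complete proof is in Appendix I.

## 2 Settings and Preliminary Assumptions

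Let $Z_1,Z_2\in\{0,1\}$ be the treatments and $X\in\mathbb R^l$ the observed covariates. The unobserved confounder $U$ is real valued, with an arbitrary distribution. The potential outcomes $Y(0),Y(1)$ refer to $Z_1$, and we observe $Y=Y(Z_1)$. The targets are

$$
\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x],\qquad \tau=\mathbb E[\tau(X)].
$$

Statements at a fixed $x$ refer to the conditional law given $X=x$. The potential outcomes are integrable, both marginally and under this law. We number the assumptions as Chen et al. do.

**Assumption 1 (Unconfoundedness).** $\{Y(0),Y(1)\}$ is independent of $Z_1$ given $(Z_2,U,X)$.

**Assumption 2 (Exclusion Restriction).** For $a=0,1$, the mean $\mathbb E[Y(a)\mid Z_2,U,X]$ does not depend on $Z_2$.

**Assumption 3 (Positivity).** Both $\mathbb P(Z_1=1\mid Z_2,X)$ and $\mathbb P(Z_2=1\mid X)$ lie strictly between 0 and 1.

## 3 Identification of Treatment Effects

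### 3.1 Bounds on Treatment Effects

Write $e=\mathbb P(Z_1=1\mid Z_2,X)$. The differential effect and the IPW contrast at $x$ are

$$
\begin{aligned}
\mu_1(x)&=\mathbb E[Y\mid Z_1=1,Z_2=0,X=x]-\mathbb E[Y\mid Z_1=0,Z_2=1,X=x],\\
\mu_2(x)&=\mathbb E\left[\frac{Z_1Y}{e}-\frac{(1-Z_1)Y}{1-e}\,\middle|\,X=x\right].
\end{aligned}
$$

Their averages $\mu_j=\mathbb E[\mu_j(X)]$ are taken to exist. Let $\tau^-(x)$ and $\tau^+(x)$ be the smaller and larger of $\mu_1(x),\mu_2(x)$, and let $\tau^-$ and $\tau^+$ be the smaller and larger of $\mu_1,\mu_2$. Put

$$
p_{ab}(u,x)=\mathbb P(Z_1=a,Z_2=b\mid U=u,X=x).
$$

Two signs $s,t\in\{-1,1\}$, which need not be known, record the directions of confounding.

**Assumption 4.** For each $a$ and $x$, the function $u\mapsto s\,\mathbb E[Y\mid Z_1=a,U=u,X=x]$ is non-decreasing.

**Assumption 5.** For each $b$ and $x$, the function $u\mapsto t\,\mathbb P(Z_1=1\mid Z_2=b,U=u,X=x)$ is non-decreasing.

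**Assumption 6.** For each $x$, the function $t\,p_{10}(\cdot,x)$ is non-increasing and $t\,p_{01}(\cdot,x)$ is non-decreasing.

Chen et al. write "monotone" in Assumptions 4 and 5, and explain in the accompanying text that the directions are common to the arms and covariate values. The signs make this explicit. Assumption 4 also presupposes that its regression is defined, that is, that both arms occur at almost every $u$. Appendix II shows that these conventions do not weaken the theorem.

**Theorem 1 (Chen et al., 2023).** *Under Assumptions 1–6, for every $x$,*

$$
st\,\mu_1(x)\le st\,\tau(x)\le st\,\mu_2(x). \tag{1}
$$

*Consequently $\tau(x)\in[\tau^-(x),\tau^+(x)]$ and $\tau\in[\tau^-,\tau^+]$.*

The proof is given in Appendix I.

### 3.2 Bounds under Single Crossing

Say that a function $h$ *crosses $m$ upward* if $h(u)<m<h(v)$ implies $u<v$, and *downward* if it implies $u>v$. A non-decreasing function crosses every level upward. Our proof uses only one level for each probability in Assumptions 5 and 6. This is its *observed level*, the same probability with $U=u$ dropped from the conditioning.

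**Corollary 1 (Single Crossing).** *Theorem 1 remains true if, in Assumptions 5 and 6, each probability required to be non-decreasing only crosses its observed level upward, and each probability required to be non-increasing only crosses its observed level downward.*

## 4 Case Study: a Two-Parameter Logistic Model

Chen et al. assess Assumption 6 with a model in which the treatments are conditionally independent and logistic in $U$. Take this model without covariates, with log odds $U$ for $Z_1$ and $2U$ for $Z_2$. Let $U$ be uniform on the four values below.

| $u$ | $-\log 3$ | $-\log 2$ | $\log 2$ | $\log 3$ | Observed level |
|---|---|---|---|---|---|
| $120\,p_{10}(u)$ | 27 | 32 | 16 | 9 | 21 |
| $120\,p_{01}(u)$ | 9 | 16 | 32 | 27 | 21 |

Assumptions 3 and 5 hold, with $t=1$. Assumption 6 fails, since neither row is monotone. However, the first row crosses 21 downward and the second crosses it upward. By Corollary 1, the bounds hold for every outcome satisfying Assumptions 1, 2 and 4.

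## 5 Discussion: Summary and Extension

The differential effect and the IPW contrast are the same construction applied with two sets of weights. The assumptions make these weights favor opposite ends of the range of $U$, and recentering turns that fact into a pointwise inequality. We have treated identification only, and refer to Chen et al. (2023) for estimation and confidence intervals.

The proof of (1) involves one value of $x$ at a time. If $s$ and $t$ vary with $x$, the CATE bounds therefore still hold, and integration gives $\mathbb E[\tau^-(X)]\le\tau\le\mathbb E[\tau^+(X)]$. The interval $[\tau^-,\tau^+]$ remains valid as long as the product $st$ is constant.

# Supplementary Materials

## Appendix I: Justification of the Bounds

**Proof of Theorem 1.** Condition on $X=x$ throughout. Replacing $U$ by $tU$ and $Y(a)$ by $st\,Y(a)$, we may assume $s=t=1$.

By Assumptions 1 and 2, $\mathbb E[Y(a)\mid Z_1,Z_2,U]$ is a function $g_a$ of $U$ alone. Hence $g_a=\mathbb E[Y\mid Z_1=a,U]$, which is non-decreasing by Assumption 4.

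Each bound equals $\mathbb E[W_1Y(1)-W_0Y(0)]$ for the weights below. They are bounded by Assumption 3 and have mean one in each stratum.

| Bound | Strata | $W_1$ | $W_0$ |
|---|---|---|---|
| $\mu_1(x)$ | a single stratum | $\dfrac{Z_1(1-Z_2)}{\mathbb E[Z_1(1-Z_2)]}$ | $\dfrac{(1-Z_1)Z_2}{\mathbb E[(1-Z_1)Z_2]}$ |
| $\mu_2(x)$ | the two levels of $Z_2$ | $\dfrac{Z_1}{e}$ | $\dfrac{1-Z_1}{1-e}$ |

Let $w_a$ be the mean of $W_a$ given $U$ and the stratum. Iterated expectation gives

$$
\mathbb E[(W_a-1)Y(a)]=\mathbb E[(W_a-1)g_a]=\mathbb E[(w_a-1)g_a].
$$

Since $w_a-1$ has mean zero in each stratum, any $c_0,c_1$ that are constant within strata satisfy

$$
\mu_j(x)-\tau(x)=\mathbb E[(w_1-1)(g_1-c_1)]-\mathbb E[(w_0-1)(g_0-c_0)]. \tag{2}
$$

Within a stratum, $w_a$ is monotone by Assumption 5 or 6, so one of the sets $\{u:w_a<1\}$ and $\{u:w_a>1\}$ lies to the left of the other. Take $c_a$ to be the supremum of $g_a$ over the left set. Then $g_a\le c_a$ on the left set and $g_a\ge c_a$ on the right set. (If either set is empty, then $w_a=1$ almost surely in that stratum, and we take $c_a=0$.) Thus $(w_a-1)(g_a-c_a)$ is nonnegative when $w_a$ is non-decreasing, and nonpositive when $w_a$ is non-increasing.

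For $\mu_2(x)$, Assumption 5 makes $w_1$ non-decreasing and $w_0$ non-increasing, so (2) is nonnegative. For $\mu_1(x)$, Assumption 6 gives the opposite directions, so (2) is nonpositive. This proves (1), and averaging (1) over $X$ gives the bounds on $\tau$. $\square$

**Proof of Corollary 1.** Assumptions 5 and 6 were used only to order the sets $\{w_a<1\}$ and $\{w_a>1\}$. Each $w_a$ is one of the probabilities in those assumptions, or its complement, divided by its observed level. The crossing conditions therefore give the same order. $\square$

## Appendix II: Justification of the Conventions

Nothing here is needed for Appendix I. We check that our formulation has the full strength of the original theorem: three broader readings of "monotone" make it false, and the overlap presupposed in Assumption 4 is automatic.

Treatment cells are listed in the order $00,10,01,11$, and $m_{ab}$ is the mean of $Y$ in cell $ab$. At a fixed covariate value,

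$$
\mu_1=m_{10}-m_{01},\qquad \mu_2=\sum_b\mathbb P(Z_2=b)(m_{1b}-m_{0b}).
$$

In each example the potential outcomes are functions of $(U,X)$ and all cells have positive probability, so Assumptions 1–3 hold. Assumptions 5 and 6 hold with $t=1$.

**The direction cannot vary between arms.** Let $U$ be a fair coin, with cell probabilities $(5,3,1,1)/10$ at $U=0$ and $(1,3,3,3)/10$ at $U=1$. Set $Y(1)=2U$ and $Y(0)=-U$. The cell means are $(-1/6,\,1,\,-3/4,\,3/2)$, and $\mathbb P(Z_2=0)=3/5$. Both $\mu_1=7/4$ and $\mu_2=8/5$ exceed $\tau=3/2$.

**For the ATE, the direction cannot vary freely with $x$.** Let $X$ and $U$ be independent fair coins. At $X=0$ use the example of Section 1.2. At $X=1$ use cell probabilities $(4,4,1,1)/10$ at $U=0$ and $(1,1,4,4)/10$ at $U=1$, with $Y(0)=Y(1)=-U$. Then $\mu_1(1)=3/5$ and $\mu_2(1)=0$. Both averages, $\mu_1=1/20$ and $\mu_2=1/24$, exceed $\tau=0$.

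**Coordinatewise monotonicity in a vector confounder is not enough.** Let $U=(U_1,U_2)$ consist of independent fair coins, and set $Y(0)=Y(1)=U_1$. At $U=(0,0),(0,1),(1,0),(1,1)$, let 36 times the cell probabilities be, respectively,

$$
(15,12,5,4),\quad(8,10,8,10),\quad(10,8,10,8),\quad(4,5,12,15).
$$

The propensity score in Assumption 5 is $(4+U_2)/9$ at both levels of $Z_2$, and Assumptions 4–6 hold in each coordinate. The cell means are $(14/37,\,13/35,\,22/35,\,23/37)$. Both $\mu_1=-9/35$ and $\mu_2=-9/1295$ are below $\tau=0$.

**Both arms occur at almost every $u$.** This follows from Assumptions 3, 5 and 6, even if Assumption 5 is imposed only where $\mathbb P(Z_2=b\mid U=u,X=x)>0$. Fix $x$, take $t=1$, and suppose that $p_{10}(u)=p_{11}(u)=0$.

- If $p_{00}(u)>0$, then $p_{10}$ vanishes to the left of $u$ by Assumption 5 and to the right by Assumption 6.
- Otherwise $p_{01}(u)=1$. Then $p_{11}$ vanishes to the left by Assumption 5, and to the right because Assumption 6 forces $p_{01}=1$ there.

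In either case a cell has probability zero, contrary to Assumption 3. The substitution $(Z_1,Z_2,U)\mapsto(1-Z_1,1-Z_2,-U)$ preserves these three assumptions and gives the same conclusion for the other arm. In Corollary 1, where Assumptions 5 and 6 are weakened, this overlap is retained as part of Assumption 4.
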